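\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pa}{\operatorname{par}}

\begin{document}
\title{Exact Multi-MEC Cooperative Caching of Large Tile Catalogs in Linear Expected Time\\ using Sampled Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Cooperative Caching using Sampled Shortest Paths}
\institute{}
\maketitle

\begin{abstract}
Mobile edge computing (MEC) servers can speed up VR video by jointly caching tiles of equal size. For $N$ tiles and $M\le N$ servers with $K$ slots in total, the OKSP algorithm of Xia et al.\ minimizes the latency in $O((KM+N)M\log N)$ time. It computes one shortest path per slot and treats all servers as equally far apart.

We give a randomized algorithm that always returns an optimal placement. For nonnegative real profits and any fixed $\varepsilon>0$, its expected time is $O(L+\min\{KM^2\log N,\,M^{4+\varepsilon}\})$, where $L\le N(M+1)$ is the number of profits listed in the input. The time is thus linear once $L\ge M^{4+\varepsilon}$, whatever the storage space. The algorithm also solves hierarchical domains with $J$ nested groups of servers, with $JM^{4+\varepsilon}$ in place of $M^{4+\varepsilon}$. If a delay depends only on the smallest group containing its two endpoints, we obtain expected time $O(R\log M+M^{10})$ at any depth, where $R$ is the number of requested tile--server pairs. This can be far below the size of the flow network. We prove that $\Omega(R\log M)$ comparisons are necessary in that setting.
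\end{abstract}

\section{Introduction}
Virtual reality (VR) video needs both a high bit rate and a short delay. A common response is to cut each video into small tiles and to keep popular tiles on MEC servers close to the viewers. Nearby servers form a collaboration domain and answer one another's misses. Placement then becomes a trade-off. An extra replica speeds up local requests, but it may force another tile to be fetched from the cloud.

Xia et al.~\cite{xia} resolve this trade-off exactly. Each tile earns a global profit for its first copy and a local profit on each server that holds it. Their optimized k-shortest paths (OKSP) algorithm maximizes the total in $O((KM+N)M\log N)$ time. The case of interest has very many tiles and few servers: their largest simulations use $N=500{,}000$ and $M=10$.

This bound grows faster than the data. OKSP fills the slots one at a time, so the bound reaches $NM^3\log N$ when each server holds a constant fraction of the catalog. It examines every tile--server pair, including those that were never requested. Its model also cannot distinguish a neighbor at the same site from one across the region.

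We address these points with the \emph{sampled k-shortest paths} (SKSP) algorithm. Throughout, tiles have equal size, profits are nonnegative reals, and $N\ge M\ge2$. The output is always optimal, and only the running time is random. We prove the following.
\begin{itemize}
\item[-] The problem of~\cite{xia} can be solved in expected time
\[O(L+\min\{KM^2\log N,\ M^{4+\varepsilon}\}),\]
where $L\le N(M+1)$ counts the listed profits. For $N\ge M^{3+\varepsilon}$ this is $O(NM)$, which is optimal. For a hierarchy with $J$ groups, the last term becomes $JM^{4+\varepsilon}$ (Theorem~\ref{main}).
\item[-] If each level of service has one common delay, hierarchies of any depth can be solved from the $R$ nonzero request rates in expected time $O(R\log M+M^{10})$ (Theorem~\ref{implicit}). The flow network may have $\Theta(RM)$ arcs.
\item[-] With arithmetic and comparisons on real rates, the term $R\log M$ cannot be improved (Theorem~\ref{lower}).
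\end{itemize}

Sect.~\ref{related} discusses earlier results, and Sect.~\ref{system} describes the network. Sect.~\ref{cache} develops and analyzes the algorithm. Sect.~\ref{comparison} compares the bounds, and Sect.~\ref{conclusion} lists what remains open.

\section{Related Work}\label{related}
Exact cooperative placement has long been treated as a flow problem. Leff et al.~\cite{leff} study uniform remote delays. Korupolu et al.~\cite{kpr} reduce hierarchical placement to minimum-cost flow, with one copy of the hierarchy per object. Our tile networks follow their construction. Xia et al.~\cite{xia} hide the tile nodes behind one priority queue per pair of servers, and we reuse this device. With general access costs the problem is NP-hard. Baev et al.~\cite{baev} approximate the metric case, and Pint\'er and Stangl~\cite{pinter} show that maximizing the hit rate is fixed-parameter tractable in $M$.

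General flow algorithms also apply. With polynomially bounded integer data, minimum-cost flow takes almost-linear time~\cite{chen}, and a recent preprint~\cite{nearlinear} gives near-linear time. These bounds exceed the size of the network and depend on the precision of the costs. Our bounds do not depend on precision, and for large catalogs they are linear or sublinear in that size.

The closest work on running time concerns transportation to a few sinks~\cite{brenner,tn}. Tokuyama and Nakano~\cite{tn} use random sampling to assign $N$ items to $M$ sites in expected time $O(NM+M^{2.5}N^{0.5}\log^{1.5}N)$. There each item chooses one site, whereas a tile chooses among $2^M$ sets of servers. We take from them the idea of learning prices on a sample and repairing the rest.

Several other tools are borrowed. We sample only the \emph{change} in demand, as in variance-reduced gradient methods~\cite{svrg}. Its error is controlled by a union bound over sign patterns~\cite{vc}, and thresholds are chosen from a sample as in~\cite{fr}. The optimality test by single exchanges is the one known for gross substitutes~\cite{gs}. To our knowledge, the exchange graph of linear size, the sampling analysis for replicated tiles and the treatment of unexpanded hierarchies are new, as are the resulting bounds.

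\section{System Architecture}\label{system}
\subsection{Network Architecture}
The domain is a rooted tree whose leaves are the $M$ servers. Its $J$ internal nodes are the \emph{groups}, and each has at least two children, so $1\le J<M$. Every node is called a \emph{cluster} and stands for the servers below it. Clusters are numbered $1,\dots,m$, where $m=M+J<2M$. Node $0$ is the cloud and serves as the parent of the root. The ancestors of a cluster include itself but not $0$.

Server $j$ has $P_j$ slots, where $P_j\le N$ without loss of generality, and $K=\sum_jP_j\ge1$. We put $P_a=0$ for a group $a$. The architecture of~\cite{xia} is the case $J=1$.

\subsection{Transmission Process}
A request arrives at its home server. It is answered within the smallest cluster that contains both that server and a copy of the tile, or else by the cloud. The delay of a request may depend on its size and its origin. We assume only that it does not decrease when the request has to move up a level.

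\section{Cache Strategy}\label{cache}
We first express the saved latency through cluster profits and model it as a flow. We then accelerate the flow computation in three steps.

\subsection{Delay Analysis}
Consider the requests for tile $i$ that start in cluster $a$. Let $w_{i,a}\ge0$ be the total delay saved by answering them at level $a$ instead of level $\pa(a)$. The savings telescope, so we must maximize
\begin{equation}\label{obj}
\sum_{i=1}^N\sum_{a=1}^m w_{i,a}\,[\text{some server in $a$ stores tile $i$}]
\end{equation}
within the capacities. For $J=1$, the root carries the global profit of~\cite{xia} and the leaves carry the local profits.

The input lists, for each tile $i$, a nonempty set $T_i$ of clusters with their profits. This set is closed under ancestors, and all other profits are zero. Put $L=\sum_i|T_i|$. We use a unit-cost RAM with $O(\log N)$-bit integers and random integers. Profits are only added, subtracted and compared, except in Optimization~3, which also multiplies and divides reals.

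\subsection{Abstraction Method}
To break ties we use a positive infinitesimal $\eta$. A number $x+n\eta$ is stored as the pair $(x,n)$ and compared lexicographically. Let $\Lambda=\eta+\sum_{i,a}w_{i,a}$. The network $G$ has \emph{hubs} $0,\dots,m$, shared by all tiles, and a private node $(i,a)$ for every $a\in T_i$.

\textbf{Tile Arcs.} Two parallel arcs enter $(i,a)$ from $(i,\pa(a))$, or from hub $0$ if $a$ is the root. One has capacity $1$ and cost $-w_{i,a}$. The other is uncapacitated and free.

\textbf{Exit Arcs.} The arc from $(i,a)$ to hub $a$ has capacity $1$ and cost $\eta ia$. Using it means that a copy is stored somewhere in $a$.

\textbf{Hub Arcs.} For each cluster $a$ there is a free arc $\pa(a)\to a$. For each server $j$ there is an \emph{overflow} arc $j\to0$ of cost $\Lambda$. These at most $2m$ arcs are uncapacitated and connect the hubs strongly.

Hub $0$ supplies $K$ units and hub $j$ demands $P_j$. A \emph{plan} for tile $i$ is a set $A\subseteq T_i$ of exits, with incidence vector $\chi(A)\in\mathbb Z^m$. The cheapest flow through the tile's arcs with these exits costs
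\[c_i(A)=\eta i\sum_{a\in A}a-\sum_{u\text{ ancestor of some }a\in A}w_{i,u}.\]

\emph{Prices} $p$ on the hubs have $p_0=0$. An arc $a\to b$ of cost $\gamma$ has \emph{reduced cost} $\gamma+p_b-p_a$. Prices are \emph{admissible} if all hub arcs have nonnegative reduced cost, which implies $p\ge0$. A plan is \emph{best} at $p$ if it minimizes $c_i(A)+\sum_{a\in A}p_a$. At admissible prices a best plan is an antichain, because an exit above another exit adds cost and no profit.

A \emph{state} consists of admissible prices, a best plan $A_i$ for every tile, and an integral flow $y\ge0$ on the hub arcs of zero reduced cost. Let $\partial y\in\mathbb Z^m$ be the net inflow of $y$ at the clusters. The \emph{excess} and the \emph{imbalance} of the state are
\[e=\sum_i\chi(A_i)+\partial y-P,\qquad D=\|e\|_1 .\]
We also write $e_0=-\sum_{a\ge1}e_a$, which is not counted in $D$. The \emph{initial state} has price $\Lambda$ on every cluster, empty plans and $y=0$. Its imbalance is $K$.

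We use two standard facts~\cite{amo}.
\begin{itemize}
\item[(F1)] A circulation has minimum cost if and only if its residual network has no negative cycle. Equivalently, some node potentials make all residual reduced costs nonnegative.
\item[(F2)] The difference of two integral circulations is a sum of unit flows on simple cycles that agree with it in sign. If both have minimum cost, each of these cycles has cost zero.
\end{itemize}
To apply them to one tile, add $p_a$ to the cost of each exit arc and identify all hubs. Best plans are then the exit sets of the minimum-cost integral circulations.

\begin{theorem}\label{optimal}
A state with $D=0$ yields a placement maximizing \eqref{obj} in $O(M+\sum_i|A_i|)$ time.
\end{theorem}
\begin{proof}
Any plans and hub flow with zero excess have total cost
\[\sum_i\Big(c_i(A_i)+\sum_{a\in A_i}p_a\Big)+\sum_{\text{hub arcs}}(\text{reduced cost})\cdot y-\sum_ap_aP_a .\]
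The state minimizes every term, so it is a minimum-cost flow in $G$. Flow on an overflow arc would lie on a cycle of cost at least $\Lambda-\sum w_{i,a}>0$, so there is none. Hence no cluster has more exits in its subtree than it has slots. Process the clusters bottom-up, keep linked lists of servers with free slots, and give each exit a slot in its cluster. The placement earns at least the profit of the plans.

Conversely, take any placement. Map each copy of tile $i$ to the lowest cluster of $T_i$ containing it, and keep one copy per such cluster. Route these copies to their servers along free hub arcs, and fill the other slots from hub $0$. The real part of the cost of this flow is minus the profit of the placement. \qed
\end{proof}

\subsection{Model Analysis}
\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$N,\ M,\ K$&Numbers of tiles, servers and slots\\\hline
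$J,\ m$&Numbers of groups and clusters\\\hline
$L,\ R$&Numbers of listed profits and of requested tile--server pairs\\\hline
$A_i,\ p,\ y$&Plan of tile $i$, prices and hub flow\\\hline
$e,\ D$&Excess vector and imbalance\\\hline
$Q$&The quantity $JM^2\log N$\\\hline
\end{tabular}
\end{table}

We start with two properties of best plans.

\begin{theorem}\label{best}
At admissible prices $p$, a best plan $F_i(p)$ can be computed in $O(|T_i|)$ time. As $p$ varies, the tuple $(F_1(p),\dots,F_N(p))$ takes at most $N^{O(M)}$ values.
\end{theorem}
\begin{proof}
Put $\pi_u=p_u+\eta iu>0$. Compute bottom-up in $T_i$
\begin{equation}\label{dp}
\beta(u)=w_{i,u}+\max\Big\{-\pi_u,\ \max_{v\text{ child of }u}\beta(v)\Big\}.
\end{equation}
Let $a(u)$ be $u$ or $a(v)$ according to the maximizer, with a fixed rule for ties. Set $F_i(p)=\{a(u):\beta(u)>0\}$.

Call profit minus exit prices $\pi$ the surplus, counting only clusters in the subtree of $u$. We show by induction that the rule is optimal in this subtree, and that if $\beta(u)\le0$, the largest surplus of a nonempty plan is $\beta(u)$. Note that $\beta$ does not decrease toward the root.

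If some child has $\beta>0$, the rule takes an optimal plan below every child and also collects $w_{i,u}$, which is optimal. Otherwise the exit $u$ and each nonempty part below a child contribute at most zero. A single exit $a(u)$ is then the best nonempty plan, with surplus $\beta(u)$. The rule takes it exactly when this is positive.

Every comparison is between two of $O(m^2)$ fixed affine functions of $p$. So the signs of $H=O(Nm^4)$ affine functions determine the whole tuple. In dimension $m$ they have at most $\sum_{k\le m}2^k\binom Hk\le(2H+1)^m$ sign vectors. The bound also holds with $\eta$, since finitely many price vectors keep their signs when $\eta$ is replaced by a small real number. \qed
\end{proof}

\begin{theorem}\label{ties}
If $A_i$ and $A_i'$ are best at the same prices for all $i$ in some set of tiles, then $\sum_i|A_i\triangle A_i'|\le m(m+1)$ over that set.
\end{theorem}
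\begin{proof}
By (F2), each exit in $A_i\triangle A'_i$ lies on a zero-cost cycle of tile $i$. Before the hubs are identified, this cycle is a path between distinct hubs $a$ and $b$. It contains at most two exit arcs. As its cost is zero, the coefficient of $\eta$ in $p_b-p_a$ is $i(a-b)$. So the pair $\{a,b\}$ determines the tile. Exit arcs have capacity $1$, so the pair occurs at most once for that tile. There are $m(m+1)/2$ pairs. \qed
\end{proof}

\noindent\textbf{Optimization 1.} Represent all exchanges of a tile by $O(|T_i|)$ arcs between hubs.

\medskip
Fix a plan $A$ of tile $i$. Let $n(u)$ count its exits in the subtree of $u$. For $s\in\{0,1\}$, let $W^s(b)$ be the sum of $w_{i,u}$ over the ancestors $u$ of $b$ with $n(u)=s$. An exit $a\in A$ \emph{owns} $b\in T_i\setminus A$ if they have a common ancestor $u$ with $n(u)=1$. The \emph{exchange arcs} of the tile are:
\begin{itemize}
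\item[-] a \emph{drop} $a\to0$ of cost $W^1(a)-\eta ia$, for each $a\in A$;
\item[-] an \emph{add} $0\to b$ of cost $-W^0(b)+\eta ib$, for each $b\in T_i\setminus A$;
\item[-] a \emph{move} $a\to b$ of cost $W^1(a)-W^1(b)-W^0(b)+\eta i(b-a)$, whenever $a$ owns $b$.
\end{itemize}

\begin{theorem}\label{exchange}
A tile has at most $2|T_i|$ exchange arcs, and they can be listed in $O(|T_i|)$ time. Each stands for a residual path of the same cost. The plan is best at $p$ if and only if all of them have nonnegative reduced cost.
\end{theorem}
\begin{proof}
The ancestors of $b$ are nested, so $b$ has at most one owner. One pass up $T_i$ computes $n$, and one pass down computes $W^0$, $W^1$ and the owners.

In the cheapest flow for $A$, no cycle on two parallel tile arcs is negative. Every other simple residual cycle is a path between distinct hubs $a\in A\cup\{0\}$ and $b\in(T_i\setminus A)\cup\{0\}$. The cheapest such path costs $c_i(A-a+b)-c_i(A)$, where adding or removing $0$ does nothing.

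Dropping $a$ loses the ancestors of $a$ with $n=1$. Adding $b$ gains the ancestors of $b$ with $n=0$. Doing both retains their common ancestors with $n=1$. These are worth $W^1(b)$ if $a$ owns $b$, and there are none otherwise. So the listed costs are correct, and an unlisted exchange costs the same as $a\to0\to b$. Now apply (F1). \qed
\end{proof}

The next theorem gives a deterministic procedure \textsc{Repair}. It also bounds how much the plans change, which is what makes sampling possible. It holds for any subset of the tiles and any integer vector in place of $P$.

\begin{theorem}\label{repair}
\textsc{Repair} turns a state of imbalance $D$ into a state of imbalance $0$ in time $O(\sum_i|T_i|+(D+1)M^2\log N)$. If it changes the plans from $A_i$ to $A'_i$, then
\[\sum_i|A_i\triangle A_i'|^2\le14\,JmD .\]
It changes the plans of at most $mD$ tiles.
\end{theorem}
\begin{proof}
For each ordered pair of hubs, build a binary heap of the exchange arcs on that pair, keyed by cost. This takes $O(\sum_i|T_i|+m^2)$ time. While $D>0$, perform the following augmentation.

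Choose hubs $s,t$ with $e_s>0>e_t$. Form a graph on the hubs from the heap minima, the hub arcs, and the reverses of the hub arcs carrying flow. It is strongly connected and has nonnegative reduced costs. Compute the reduced distances $d$ from $s$ by Dijkstra's algorithm, and replace each $p_a$ by $p_a-d(a)+d(0)$. Reduced costs stay nonnegative, and they vanish on a simple shortest path $\Gamma$ from $s$ to $t$. By Theorem~\ref{exchange} we still have a state.

One tile may supply several arcs of $\Gamma$, so we augment in $G$ itself. Expand each exchange arc into its residual path, erase the loops of the resulting walk, and push one unit along what remains. To see that this is valid, use (F1) to extend the prices to potentials on all private nodes. The walk has total reduced cost zero, so each of its arcs has reduced cost zero. The same potentials therefore certify the new flow, and the new exit sets are best plans.

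At most $m$ tiles change. Rebuilding their exchange arcs takes $O(m^2)$ heap operations. The imbalance falls by at least $1$, so there are at most $D$ augmentations.

Put $k_i=|A_i\triangle A'_i|$. Each path has at most $m$ arcs, so $\sum_ik_i\le2mD$. Let $b_i$ count the drops and adds of tile $i$ on all the paths $\Gamma$. Each path visits hub $0$ at most once, so $\sum_ib_i\le2D$. Only an add can increase the size of a plan, so $|A_i'|\le|A_i|+b_i$.

Now consider the first removal of each exit in $A_i\setminus A'_i$. At most $b_i$ of these removals are drops, and at most $J$ concern groups. The rest are moves out of servers. A server owns another cluster only if it is the sole exit under its parent. Among sibling servers in $A_i$, none can be sole until the others have had their first removal. So there is at most one such move per group. Hence $|A_i\setminus A_i'|\le b_i+2J$, and
\[k_i=2|A_i\setminus A_i'|+|A_i'|-|A_i|\le3b_i+4J.\]
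Since $k_i\le m$, we get $\sum_ik_i^2\le3m\sum_ib_i+4J\sum_ik_i\le14JmD$. \qed
\end{proof}

\noindent\textbf{Optimization 2.} Compute the shortest paths on a sample, so that each path does the work of $\Delta$ paths.

\medskip
Given a state and an integer $\Delta\ge1$, a \emph{round} has three steps.
\begin{enumerate}
\item Put each tile in a set $S$ independently with probability $1/\Delta$.
\item Form a state on $S$ with the current prices and plans and with hub flow $\tilde y=\lfloor y/\Delta\rfloor$. Choose its demand vector so that its excess $\tilde e$ is $e/\Delta$ rounded toward zero. Run \textsc{Repair}, obtaining $p'$, $\tilde y'$ and plans $A_i'$ for $i\in S$.
\item Return prices $p'$, hub flow $y'=\Delta\tilde y'$, and any best plan $A_i''$ at $p'$ for every tile.
\end{enumerate}
The result is a state, and the call in step 2 has imbalance at most $D/\Delta$.

\begin{theorem}\label{round}
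Let $Q=JM^2\log N$, $D>B\ge Q$ and $\Delta=\lceil D/B\rceil$. With probability at least $1/2$, a round returns a state of imbalance $O(D\sqrt{Q/B})$. The implied constant is absolute.
\end{theorem}
\begin{proof}
Put $z_i(q)=\chi(F_i(q))-\chi(A_i)$ for admissible prices $q$, and write $z_i=z_i(p')$. After step 2,
\[\tilde e+\sum_{i\in S}\big(\chi(A'_i)-\chi(A_i)\big)+\partial(\tilde y'-\tilde y)=0.\]
Subtracting $\Delta$ times this identity from the new excess gives
\begin{align*}
e'={}&(e-\Delta\tilde e)+\partial(\Delta\tilde y-y)+\sum_i\big(\chi(A_i'')-\chi(F_i(p'))\big)\\
&+\Delta\sum_{i\in S}\big(\chi(F_i(p'))-\chi(A_i')\big)+\Big(\sum_iz_i-\Delta\sum_{i\in S}z_i\Big).
\end{align*}
The two rounding terms have $\ell_1$-norm $O(m\Delta)$. The next two have norm $O(m^2\Delta)$ by Theorem~\ref{ties}. Call the last term $\xi$.

Since $p'$ depends on $S$, we bound $\xi$ for all prices at once. Fix $q$ and $\sigma\in\{-1,1\}^m$. Put $x_i=\sigma\cdot z_i(q)$, so that $|x_i|\le m$, and put $V=\sum_ix_i^2/\Delta$. By the inequalities of Bernstein and Chernoff~\cite{blm}, each of
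\[\frac1\Delta\sum_ix_i-\sum_{i\in S}x_i\le\sqrt{2V\lambda}+m\lambda,\qquad V\le2\sum_{i\in S}x_i^2+8m^2\lambda\]
fails with probability at most $e^{-\lambda}$. For the second we use $\Pr[\sum_Sx_i^2<V/2]\le e^{-V/(8m^2)}$.

By Theorem~\ref{best} there are only $N^{O(M)}$ different vectors $(x_i)_i$. So for a suitable $\lambda=O(M\log N)$, all these inequalities hold together with probability at least $1/2$. Taking $q=p'$ and $\sigma$ the sign vector of $\xi$, we obtain
\[\|\xi\|_1/\Delta\le2\Big(\lambda\sum_{i\in S}\|z_i\|_1^2\Big)^{1/2}+5m\lambda .\]
For $i\in S$ we have $\|z_i\|_1\le|A_i\triangle A_i'|+|A_i'\triangle F_i(p')|$, and the last term is at most $m$. Theorems~\ref{repair} and~\ref{ties} give
\[\sum_{i\in S}\|z_i\|_1^2\le28JmD/\Delta+2m^2(m+1).\]
Altogether $\|e'\|_1=O(\sqrt{QD\Delta}+Q\Delta)$. Finally use $\Delta\le2D/B$ and $Q\le B$. \qed
\end{proof}

SKSP starts from the initial state and has a budget $B$. While $D>B$, it runs a round with $\Delta=\lceil D/B\rceil$ and keeps the result if the imbalance has decreased. It then calls \textsc{Repair} on all tiles.

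\begin{theorem}[Main theorem]\label{main}
Fix $0<\varepsilon\le1$. For $N\ge M$ tiles of equal size with nonnegative profits, SKSP always returns a placement maximizing \eqref{obj}. Its expected time is
\[O\big(L+\min\{KM^2\log N,\ JM^{4+\varepsilon}\}\big).\]
\end{theorem}
\begin{proof}
Optimality follows from Theorems~\ref{optimal} and~\ref{repair}. Put $X=L+JM^{4+\varepsilon}$ and $B=X/(M^2\log N)$. If $X$ is below a constant depending on $\varepsilon$, we skip the rounds. If $K\le B$, no round is run, and the time is $O(L+KM^2\log N)$ with $KM^2\log N\le X$.

It remains to prove the bound $O(X)$ when $K>B$. As $JM^{4+\varepsilon}\le M^6$, we have $JM^4\le X^{1-\varepsilon/6}$. As $N\le X$, it follows that $B/Q\ge X^{\varepsilon/6}/\log^2X$. By Theorem~\ref{round}, for large $X$ each round divides $D$ by at least $X^{\varepsilon/13}$ with probability at least $1/2$. Initially $D=K\le X^2$, so the expected number of rounds is $O(1/\varepsilon)$. Each round, and the last repair, takes time $O(L+BM^2\log N)=O(X)$.

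All integers fit in $O(\log N)$ bits. After an augmentation each price is a difference of two shortest-path costs, so its coefficient of $\eta$ is $O(Nm^2)$. At most $K$ rounds are kept, and each raises a hub flow by at most $K$. \qed
\end{proof}

\noindent\textbf{Optimization 3.} In a deep hierarchy, expand only a few of the tiles.

\medskip
A single request creates a profit on every ancestor of its server, so $L$ can far exceed the size of the request data. Suppose that service at level $a$ always takes time $t_a$, where $t_a\le t_{\pa(a)}$ and $t_0$ is the cloud delay. This is the ultrametric setting of~\cite{kpr}. Tile $i$ is given by its positive rates $r_{i,j}$ at $d_i\ge1$ servers, and $R=\sum_id_i$. Then $T_i$ consists of the ancestors of these servers, and
\[w_{i,a}=(t_{\pa(a)}-t_a)\sum_{j\text{ in }a}r_{i,j}.\]
Listing the profits of one tile, which we call \emph{expanding} it, takes $O(M)$ time.

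\begin{theorem}\label{queries}
In this setting, each of the following takes $O(d_i\log M)$ time per tile after $O(M^8)$ preprocessing shared by all tiles.
\begin{itemize}
\item[(a)] For given admissible prices, find a best plan and its cost.
\item[(b)] For given thresholds $\tau_{ab}$, decide whether an antichain plan has an exchange arc $a\to b$ of cost at most $\tau_{ab}$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a vector $q$ indexed by clusters. A \emph{path query} specifies a vertical path $I$, a real $r$ and an integer $i$. It asks for $b\in I$ minimizing $rt_b+\eta ib+q_b$. The order of two candidates depends only on the position of $r$ relative to one breakpoint and the position of $i$ relative to another. Sort the $O(m^2)$ breakpoints of each kind. Then tabulate the answer for every path and every pair of positions, counting equality with a breakpoint as a position. This takes $O(m^7)$ time, after which a query takes two binary searches.

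Call a node of $T_i$ a \emph{key} if it is the root, a server, or has at least two children in $T_i$. There are $O(d_i)$ keys. The other nodes form $O(d_i)$ vertical \emph{chains}, and the total rate $r$ below a node is constant on each chain. We find this structure in $O(d_i\log M)$ time by sorting the servers in depth-first order and using a table of lowest common ancestors.

(a) Evaluate \eqref{dp} directly at the keys. For a chain $I$ with top node $v$ and key $u$ just below it,
\[\beta(v)=\max\Big\{r(t_{\pa(v)}-t_{\pa(u)})+\beta(u),\ \max_{b\in I}\big(r(t_{\pa(v)}-t_b)-\pi_b\big)\Big\}.\]
This is one path query with $q=p$. If $x\in I$ has $\beta(x)>0$, then $\beta(v)>0$ and $a(v)=a(x)$. So the keys and chain tops determine the plan. Its surplus is the sum, over its exits, of $\beta$ at the highest node selecting that exit.

(b) An antichain in $T_i$ has at most $d_i$ exits. Make them keys too. On each chain, $n$ and the owner are now constant, and each of $W^0(b)$ and $W^1(b)$ is a constant or a constant minus $rt_b$. Two passes over the keys and chains compute these data. Test the drops and all arcs into keys directly.

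On a chain, the adds have cost $\alpha+r't_b+\eta ib$ with $\alpha$ constant and $r'\in\{0,r\}$. The moves from the owner have costs of the same form. Each family is tested by one path query with $q_b=-\tau_{ab}$, where $a$ is its tail. We preprocess these $m+1$ vectors. \qed
\end{proof}

\begin{theorem}\label{implicit}
If the delay depends only on the level of service, an optimal placement of $N\ge M$ requested tiles of equal size can be found from the rates in expected time $O(R\log M+M^{10})$. The output is always optimal.
\end{theorem}
\begin{proof}
If $N<M^9$ or $N$ is below an absolute constant, expand all tiles and use Theorem~\ref{main}. Otherwise put $B=N/(M^5\log N)$. Note that $\Lambda=\eta+\sum r_{i,j}(t_0-t_j)$ takes $O(R)$ time to compute.

Run rounds as before, but only while $D>BM$. Then $\Delta>M$, so expanding the sample takes expected time $O(N)$. Its repair takes further time $O(BM^2\log N)=O(N)$. Step 3 uses Theorem~\ref{queries}(a). Since $B/Q\ge N^{1/9}/\log^2N$ and $K\le N^2$, the expected number of rounds is $O(1)$.

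Now $D\le BM$. Put $k=\lceil4BM\rceil$. Sample the tiles with probability $1/M$ and expand the sample. For each ordered pair of hubs, let $\tau_{ab}$ be the $k$-th smallest cost of a sampled exchange arc $a\to b$, found by linear-time selection. If there are fewer than $k$, let $\tau_{ab}=\Lambda+\eta Nm$, which exceeds every exchange cost. By Theorem~\ref{queries}(b), select all tiles that have an arc of cost at most its threshold.

If more than $2kM(m+1)^2$ tiles are selected, start this last stage again. Otherwise expand them and run \textsc{Repair} on them with the full excess $e$. This takes time $O(BM^5+BM^3\log N)=O(N)$. Use Theorem~\ref{queries}(a) to check that the other plans are still best. If so, we have a state with $D=0$ and apply Theorem~\ref{optimal}. If not, undo the repair and start the stage again.

We show that an attempt succeeds with probability at least $1/2$. For a fixed pair, different tiles have different costs, because the coefficient of $\eta$ is $i(b-a)$. By Chernoff's bounds, except with probability $2e^{-k/6}$,
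\begin{itemize}
\item[-] fewer than $k$ of the $\lfloor kM/2\rfloor$ cheapest arcs on the pair are sampled, and
\item[-] at least $k$ of the $2kM$ cheapest are sampled, if that many exist.
\end{itemize}
Since $k\ge N^{5/9}/\log N$, both events hold for all pairs with probability at least $1/2$. Then each pair selects at most $2kM$ tiles.

Suppose that an unselected tile has an arc $a\to b$. Its cost exceeds $\tau_{ab}$, so this threshold came from the sample. Hence more than $kM/2\ge mD$ selected tiles have an arc $a\to b$ of cost at most $\tau_{ab}$. By Theorem~\ref{repair}, one of them keeps its plan. Its arc has nonnegative reduced cost at the final prices, and so does the more expensive arc of the unselected tile. By Theorem~\ref{exchange} the check passes.

Each round and each attempt takes expected time $O(R\log M+M^8)$. \qed
\end{proof}

\section{Performance Comparison}\label{comparison}
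The comparison in this section is analytic. We have not run simulations.

\subsection{Run Time}
Table~\ref{times} compares the algorithms on the problem of~\cite{xia}, where $J=1$. The bound for SKSP is never worse than that for OKSP. For large dense catalogs it is smaller by a factor between $M\log N$ and $M^2\log N$ when $K\ge N$.

\begin{table}[ht]
\centering
\caption{Time bounds for $J=1$ and $N\ge M^{3+\varepsilon}$}\label{times}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Storage}&\textbf{OKSP (deterministic)}&\textbf{SKSP (expected)}\\\hline
$K=O(N/M)$&$O(NM\log N)$&$O(NM)$\\\hline
$K=\Theta(N)$&$O(NM^2\log N)$&$O(NM)$\\\hline
$K=\Theta(NM)$&$O(NM^3\log N)$&$O(NM)$\\\hline
\end{tabular}
\end{table}

If only $R$ tile--server pairs have a local profit, then $L=N+R$, and SKSP takes expected time $O(N+R+M^{4+\varepsilon})$. Without randomness, \textsc{Repair} alone takes time $O(L+KM^2\log N)$ on every hierarchy.

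\subsection{Lower Bounds}
Let $J=1$, all $P_j\ge1$ and $K\le NM/2$, with all profits listed. An algorithm that is always correct must read $w_{i,j}$ whenever it does not put tile $i$ on server $j$, since that profit could be huge. So $\Omega(NM)$ time is necessary. The leading term of Theorem~\ref{implicit} is necessary too.

\begin{theorem}\label{lower}
Let $M$ divide $N$. In the setting of Theorem~\ref{implicit} there are instances with $R=N$ on which every always-correct algorithm that branches on the rates only through sign tests needs $\Omega(R\log M)$ tests in expectation.
\end{theorem}
\begin{proof}
Take the groups $\{1,\dots,j\}$ with delay $j$, for $2\le j\le M$. Local service has delay $1$ and the cloud has delay $M+1$. Each server has $N/M$ slots. All tiles are requested only at server $1$, with distinct rates.

Only the copy on the lowest-numbered server is useful, so an optimum stores each tile exactly once. By an exchange argument it puts the $N/M$ most requested tiles on server $1$, the next $N/M$ on server $2$, and so on. For a uniformly random order of the rates, the answer is uniform over at least $(M!)^{N/M}$ possibilities. A sign test has three outcomes, so for any fixed random choices the expected number of tests is at least $(N/M)\log_3M!$. \qed
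\end{proof}

These instances have $L=\Theta(RM)$. For $N\ge M^{10}$, Theorem~\ref{implicit} is therefore faster on them, by a factor $\Omega(M/\log M)$, than any method that builds $G$.

\section{Conclusion}\label{conclusion}
Exact cooperative placement of equal-size tiles takes expected time linear in the number of listed profits, up to an additive polynomial in the number of servers. This holds for the flat domain of~\cite{xia} and for hierarchical domains. With one delay per level of service, the nonzero request rates suffice, at a logarithmic cost that is unavoidable with sign tests.

Two limitations remain. The linear bound uses randomness, and we do not obtain it deterministically. The additive terms are also large: for $K\le M^2$ we do not reduce the term $KM^2\log N$ of OKSP, and on small catalogs with integer profits general flow algorithms can be asymptotically faster.

\appendix
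\section{Appendix - SKSP Algorithm}
The algorithm of Theorem~\ref{main} is summarized below.
\begin{enumerate}
\item Build the initial state and set $B=(L+JM^{4+\varepsilon})/(M^2\log N)$.
\item While $D>B$:
\begin{enumerate}
\item Set $\Delta=\lceil D/B\rceil$ and sample the tiles with probability $1/\Delta$.
\item Run \textsc{Repair} on the sample, with $e/\Delta$ and $y/\Delta$ rounded toward zero.
\item Multiply the resulting hub flow by $\Delta$ and recompute all plans by \eqref{dp}.
\item Keep the new state if its imbalance is smaller.
\end{enumerate}
\item Run \textsc{Repair} on all tiles and assign the exits to slots bottom-up.
\end{enumerate}

\end{document}
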